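# Noise First: A Short Convergence Proof for Federated Hypergradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the non-convex convergence theorem for FATHOM (Kan, 2022), a variant of Federated Averaging (FedAvg) that adapts its learning rate and number of local steps online. We split each round into two moves, first along the accumulated noise and then along the accumulated gradients. The first move has mean zero. The second is evaluated exactly by the fundamental theorem of calculus. The proof takes one lemma, with no recursion over local steps and no upper bound on the learning rate. It also accounts for the randomness of the hyperparameters and makes all constants explicit.

## 1 Introduction

In FedAvg (McMahan et al., 2017), each of $m$ clients takes $K$ stochastic gradient steps of size $\eta$, and a server averages the results. FATHOM changes $\eta$ and $K$ between rounds in response to the training history. Its main guarantee, Theorem 3 of Kan (2022), bounds the smallest squared gradient norm over $T$ rounds by

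$$
\mathcal O\left(\sqrt{\frac{\sigma^2+G^2}{m\overline KT}}+\sqrt[3]{\frac{\sigma^2}{\overline KT^2}}+\sqrt[3]{\frac{G^2}{T^2}}\right).\tag{1}
$$

Here $\sigma^2$ bounds the gradient variance, $G$ bounds the client gradients, and $\overline K$ is the average number of local steps. The theorem prescribes the average learning rate and asks that $\eta_t\le 1/L$ in each round, where $L$ is the smoothness constant. It does not impose the customary restriction $\eta_tK_t\lesssim 1/L$.

This paper contributes the following.

- We prove (1) from a single one-round inequality that holds for every learning rate and every number of local steps.
- We drop two hypotheses of the original theorem: $\eta_t\le1/L$, and convexity with respect to the hyperparameters.
- We treat history-dependent schedules rigorously and exhibit the schedule factors hidden in (1). An example shows that these factors cannot be removed for general schedules.

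We first review earlier proofs, then describe the decomposition and state the theorem. The complete proof is in Appendix A.

## 2 Related Work and Justifications for a New Proof

One family of proofs applies the smoothness inequality to a whole round. This produces the squared length of the server update, in which noise and gradients are correlated. The gradient part is then absorbed by taking $\eta K\lesssim1/L$, as in Yang et al. (2021) and, recently, Wang et al. (2026). These works allow more general heterogeneity than we do, but their restriction excludes schedules that Kan's theorem admits. Kan (2022) adapts the arguments of Yang et al. and Reddi et al. (2021) in four lemmas: a drift recursion, an inner-product estimate, a second-moment estimate and a descent estimate. The second-moment estimate is incorrect as written (Remark 2).

A second family follows the virtual average of the client models through every local step. The shortest related proof we know, that of Yu et al. (2019), is of this kind. It combines a consensus lemma with a per-step descent estimate, and uses $\eta\le1/L$ to cancel a quadratic term. Its conclusion concerns the virtual averages, and its drift error is of order $\eta^2L^2K^2(\sigma^2+G^2)$ in our notation. To reach (1), one must sharpen the noise part by a factor of $K$ and add an estimate that transfers the bound to the server iterates. Qin et al. (2022) treat varying $K_t$ with virtual averages, under $\eta K_t\lesssim1/L$.

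Our proof works directly at the server iterates and applies the quadratic smoothness bound to the noise alone. The correlation between noise and gradients never enters, and there is no quadratic gradient term to cancel. We have not seen this ordering in earlier analyses of FedAvg, although auxiliary points are familiar from perturbed iterate analysis (Mania et al., 2017).

The other ingredients are known. Bounding drift by summing local steps goes back to Stich (2019) and Yu et al. (2019), and the weighted gradient criterion is that of Ghadimi and Lan (2013). Stopping when predictable errors exceed a budget is the device of Robbins and Siegmund (1971); see Faw et al. (2023) for a stopped analysis of adaptive SGD. The final balancing of terms follows Kan (2022).

## 3 Methodology

### 3.1 Problem Definition

The objective is $f=\frac1m\sum_{i=1}^m f_i$ on $\mathbb R^d$, with $f^*=\inf f>-\infty$. The initial point $x_1$ is fixed, and $D=f(x_1)-f^*$. We assume $D>0$, since otherwise $x_1$ is already stationary.

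### 3.2 Federated Optimization with Adaptive Hyperparameters

As in Kan's convergence analysis, all clients participate, have equal weight, and take the same number of steps within a round. Round $t\in[T]$ is

$$
x_t^{i,0}=x_t,\qquad x_t^{i,k+1}=x_t^{i,k}-\eta_t\,g_i(x_t^{i,k})\quad(0\le k<K_t),\qquad x_{t+1}=\frac1m\sum_{i=1}^m x_t^{i,K_t},\tag{2}
$$

where $g_i(x_t^{i,k})=\nabla f_i(x_t^{i,k})+\varepsilon_t^{i,k}$ is a stochastic gradient.

The learning rate $\eta_t\ge0$ and the integer $K_t\ge1$ may be any measurable functions of the history before round $t$. This includes FATHOM, which computes them at the end of round $t-1$. We write $\mathbb E_t$ for expectation conditional on that history.

### 3.3 Our Method: Noise First

Fix a round, omit the index $t$, and put

$$
a=\eta K,\qquad v=\frac1{mK}\sum_{i=1}^m\sum_{k<K}\nabla f_i(x^{i,k}),\qquad \xi=\frac1{mK}\sum_{i=1}^m\sum_{k<K}\varepsilon^{i,k}.\tag{3}
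$$

The next server iterate is $x-a\xi-av$. In the analysis we reach it by jumping to $x-a\xi$ and then following the segment

$$
z_s=x-a\xi-sav,\qquad 0\le s\le1.\tag{4}
$$

The jump starts at a known point and has mean zero, so it costs only a variance term. Along the segment, $f$ decreases at rate $a\langle\nabla f(z_s),v\rangle$. Both vectors in this product approximate $\nabla f(x)$, and one estimate controls both errors.

## 4 Theoretical Convergence

### 4.1 Assumptions

**Assumption 1 (Fresh unbiased samples with bounded variance).** Order the gradient evaluations lexicographically by $(t,k,i)$. Conditionally on all earlier evaluations, $\varepsilon_t^{i,k}$ has mean zero and second moment at most $\sigma^2$.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Bounded gradients).** $\|\nabla f_i(x)\|\le G$ for all $i$ and $x$.

The constants $\sigma,L,G$ are positive. These are Assumptions 1 and 3–5 of Kan (2022), with the use of fresh samples made explicit. From Assumption 3 we need only $\mathbb E_t\|\nabla f_i(x_t^{i,k})\|^2\le G^2$.

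### 4.2 Convergence Results

Let $\overline\eta=\frac1T\sum_t\eta_t$, $\overline K=\frac1T\sum_tK_t$ and $A=\sum_t\eta_tK_t$. For $A>0$, Kan's schedule factors are

$$
\beta_0=\frac{A}{T\overline\eta\,\overline K},\qquad
\beta_1=\frac{A\overline\eta}{\sum_t\eta_t^2K_t},\qquad
\beta_2=\frac{A\overline\eta^2\overline K}{\sum_t\eta_t^3K_t^2},\qquad
\beta_3=\frac{A\overline\eta^2\overline K^2}{\sum_t\eta_t^3K_t^3}.\tag{5}
$$

They all equal $1$ for a constant schedule. Kan's *tuning condition* is $\overline\eta=\min(h_1,h_2,h_3)$, where

$$
h_1=\sqrt{\frac{2\beta_0mD}{\beta_1\overline KLT(\sigma^2+G^2)}},\qquad
h_2=\sqrt[3]{\frac{2\beta_0D}{5\beta_2\overline K^2L^2\sigma^2T}},\qquad
h_3=\sqrt[3]{\frac{2\beta_0D}{5\beta_3\overline K^3L^2G^2T}}.\tag{6}
$$

Let $\Omega$ be the event that $A>0$ and this condition holds. The quantity to be bounded is

$$
\mathcal E=\min_{t\in[T]}\mathbb E_t\|\nabla f(x_t)\|^2=\min_{t\in[T]}\|\nabla f(x_t)\|^2 .
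$$

For an adaptive schedule, both $\mathcal E$ and the rate (1) are random, so we bound their ratio in expectation.

**Theorem 1.** *Let Assumptions 1–3 hold, and run (2) with FATHOM or any other history-dependent rule. Set $\lambda=1+\sum_{j=1}^3(\beta_0/\beta_j)^2$ and*

$$
R=\max\left\{\sqrt{\frac{2\beta_1LD}{\beta_0^3}\cdot\frac{\sigma^2+G^2}{m\overline KT}},\ \sqrt[3]{\frac{20\beta_2L^2D^2}{\beta_0^4}\cdot\frac{\sigma^2}{\overline KT^2}},\ \sqrt[3]{\frac{20\beta_3L^2D^2}{\beta_0^4}\cdot\frac{G^2}{T^2}}\right\}.
$$

*There is a random variable $Z\ge0$ with $\mathbb EZ\le2$ such that*

$$
\mathcal E\le Z\lambda^2R\qquad\text{on }\Omega.\tag{7}
$$

*If the schedule is deterministic and satisfies the tuning condition, then also*

$$
\mathbb E\,\mathcal E\le\min_{t\in[T]}\mathbb E\|\nabla f(x_t)\|^2\le\lambda R.\tag{8}
$$

Both bounds have the form (1), with constants depending only on $L$, $D$ and $\beta_0,\dots,\beta_3$. These are the quantities that the original also absorbs into its $\mathcal O(\cdot)$. The proof is in Appendix A.

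**Remark 1 (The schedule factors are needed).** For general schedules, the constant in (1) cannot be independent of the $\beta_j$. Take $m=d=K_t=1$, and let $f(x)=x^2/2$ for $|x|\le1$ and $f(x)=|x|-1/2$ otherwise. Let the noise be independent uniform signs, and let $x_1=3/2$. Then $L=G=\sigma=D=1$.

For an integer $n\ge2$, take $T=n^3$, with $\eta_t=1$ in the first $n^2$ rounds and $\eta_t=0$ afterwards. Then $(\beta_0,\beta_1,\beta_2,\beta_3)=(1,n^{-1},n^{-2},n^{-2})$ and

$$
\overline\eta=h_1=1/n\le(2.5n)^{-1/3}=h_2=h_3 .
$$

The tuning condition holds, and $\eta_t\le1/L$. Yet every iterate lies in $\{3/2,-1/2,1,-1\}$, so $\mathcal E\ge1/4$ however large $T$ is.

**Remark 2 (Relation to the original proof).** Our argument avoids three problems in Kan (2022).

First, the second-moment lemma there bounds $\mathbb E_t\|x_{t+1}-x_t\|^2$ by a multiple of $1/m$. With identical clients and exact gradients, in a region where $f$ is affine with slope $G$, this quantity equals $\eta^2K^2G^2$ for every $m$.

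Second, the hyperparameters are treated there as deterministic when the rounds are summed.

Third, the final four-term estimate there multiplies by each $\beta_j$ where (5) calls for division. Remark 1 refutes that estimate as printed for general schedules. Theorem 1 keeps the original definitions and tuning condition and supplies valid constants.

## 5 Conclusion and Future Work

Moving along the noise before moving along the gradients reduces a round of FedAvg to one variance bound, one line integral and one square. This gives the FATHOM guarantee under fewer hypotheses. Like the original, the guarantee is conditional on the tuning condition. Whether the hypergradient updates themselves produce well-tuned schedules with moderate $\beta_j$ is a separate question, which we do not address.

## Appendix A: Proofs for Section 4 (Theoretical Convergence)

Write $\delta_t=f(x_t)-f^*\ge0$ and

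$$
c_t=\frac{L\sigma^2}{m}\,\eta_t^2K_t+4L^2\eta_t^3K_t^2\,(\sigma^2+K_tG^2).
$$

The theorem rests on the following inequality, proved as Lemma 1 below:

$$
\eta_tK_t\|\nabla f(x_t)\|^2+2\,\mathbb E_t\delta_{t+1}\le2\delta_t+c_t.\tag{9}
$$

**Proof of Theorem 1.** Substituting (5) and (6) gives

$$
\begin{aligned}
\frac{L(\sigma^2+G^2)}m\sum_t\eta_t^2K_t&=2D\,(\beta_0/\beta_1)^2\,(\overline\eta/h_1)^2,\\
5L^2\sigma^2\sum_t\eta_t^3K_t^2&=2D\,(\beta_0/\beta_2)^2\,(\overline\eta/h_2)^3,\\
5L^2G^2\sum_t\eta_t^3K_t^3&=2D\,(\beta_0/\beta_3)^2\,(\overline\eta/h_3)^3.
\end{aligned}
$$

On $\Omega$ we have $\overline\eta=\min_jh_j$, and therefore

$$
\sum_tc_t\le2D(\lambda-1),\qquad \frac{2D}{A}=\max_j\frac{2D}{\beta_0h_j\overline KT}=R.\tag{10}
$$

Let $W=A^{-1}\sum_t\eta_tK_t\|\nabla f(x_t)\|^2$. This is a weighted average, so $\mathcal E\le W$. For a deterministic schedule, taking expectations in (9) and summing gives

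$$
\min_t\mathbb E\|\nabla f(x_t)\|^2\le\mathbb EW\le\frac{2D+\sum_tc_t}{A}\le\lambda R,
$$

which proves (8).

For an adaptive schedule, we sum only until the errors exceed a budget. Fix $b\ge1$, and let $w_0=1$ and $w_t=\mathbf 1\{c_1+\dots+c_t\le2D(b-1)\}$. Then $w_t$ is known before round $t$, $w_t\le w_{t-1}$, and $\sum_tw_tc_t\le2D(b-1)$. Multiplying (9) by $w_t$ and taking expectations gives

$$
\mathbb E\big[w_t\eta_tK_t\|\nabla f(x_t)\|^2\big]+2\,\mathbb E[w_t\delta_{t+1}]\le2\,\mathbb E[w_{t-1}\delta_t]+\mathbb E[w_tc_t].
$$

All terms are nonnegative, and they are finite by induction on $t$. Telescoping yields

$$
\mathbb E\sum_tw_t\eta_tK_t\|\nabla f(x_t)\|^2\le2Db.
$$

On $\Omega\cap\{\lambda\le b\}$, (10) shows that every $w_t$ equals $1$ and that the sum equals $AW=2DW/R$. Hence

$$
\mathbb E\big[\mathbf 1_{\Omega\cap\{\lambda\le b\}}\,W/R\big]\le b.
$$

Multiply by $2b^{-3}$ and integrate over $b\in[1,\infty)$. Since $\int_\lambda^\infty2b^{-3}\,db=\lambda^{-2}$, Tonelli's theorem gives $\mathbb EZ\le2$, where $Z=W/(\lambda^2R)$ on $\Omega$ and $Z=0$ elsewhere. This proves (7). ∎

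**Lemma 1.** *Under Assumptions 1–3, inequality (9) holds in every round, for all $\eta_t\ge0$ and $K_t\ge1$.*

**Proof.** Condition on the history before round $t$, use the notation (3)–(4), and put $p=\nabla f(x)$.

*The noise move.* The $\varepsilon^{i,k}$ are martingale differences, hence orthogonal. So $\mathbb E_t\xi=0$ and $\mathbb E_t\|a\xi\|^2\le\eta^2K\sigma^2/m$. The smoothness inequality $f(x+u)\le f(x)+\langle p,u\rangle+\frac L2\|u\|^2$, with $u=-a\xi$, gives

$$
2\,\mathbb E_tf(z_0)\le2f(x)+L\eta^2K\sigma^2/m.\tag{11}
$$

*The gradient move.* Let $q=\int_0^1\nabla f(z_s)\,ds$. Since $z_1=x_{t+1}$, we have $f(z_0)-f(x_{t+1})=a\langle q,v\rangle$. Expanding $\|q+v-p\|^2\ge0$ gives $\|p\|^2\le2\langle q,v\rangle+\|q-p\|^2+\|v-p\|^2$. Thus

$$
a\|p\|^2+2f(x_{t+1})\le2f(z_0)+a\|q-p\|^2+a\|v-p\|^2.\tag{12}
$$

*The two errors.* Consider the displacements

$$
x-z_s=sav+a\xi,\qquad x-x^{i,k}=\eta\sum_{j<k}\nabla f_i(x^{i,j})+\eta\sum_{j<k}\varepsilon^{i,j}.
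$$

In each, the first summand has second moment at most $\eta^2K^2G^2$ by Assumption 3, and the second has second moment at most $\eta^2K\sigma^2$ by orthogonality. Since $\|u+u'\|^2\le2\|u\|^2+2\|u'\|^2$, each displacement has second moment at most $r^2=2\eta^2K(\sigma^2+KG^2)$.

Now $q-p$ is an average of the vectors $\nabla f(z_s)-\nabla f(x)$, and $v-p$ is an average of the vectors $\nabla f_i(x^{i,k})-\nabla f_i(x)$. By Jensen's inequality and Assumption 2, both have second moment at most $L^2r^2$.

Taking $\mathbb E_t$ in (12) and inserting (11), we obtain

$$
a\|p\|^2+2\,\mathbb E_tf(x_{t+1})\le2f(x)+\frac{L\eta^2K\sigma^2}{m}+2aL^2r^2=2f(x)+c_t .
$$

Subtracting $2f^*$ gives (9). ∎
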